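# Optimal transient bounds for look-ahead control of vehicle strings with local integrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Serial consensus coordinates $n$th-order integrators with a peak transient that is bounded independently of the network. We ask how small such a bound can be for other controllers, and answer this for a long string of vehicles behind a leader at rest. The infimum of the bound over serial designs with distinct positive gains is
$$\alpha_n=\tfrac14\left(B(1)^2+B(-1)^2\right),$$
where $B$ is the Butterworth polynomial of degree $n-1$. This gives $1,3,9,28.3,\dots$ for $n=2,3,4,5,\dots$. We prove that no linear, diffusively coupled controller that uses only information from vehicles ahead does better, even if it is dynamic, time-varying and heterogeneous. Linear look-ahead controllers with absolute measurements can lower the constant by at most the fraction $\pi^4/(32(n-1))$. Finally, from one explicit initial state, every input produces a peak of at least $\alpha_n/(2n-1)-o(1)$ as the string grows. Exponential growth in the order, at the rate $3.2099\ldots$, is therefore unavoidable even under nonlinear centralized control. The results are applied to PI control of vehicle formations.

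## I. Introduction

Errors in a vehicle string tend to grow as they travel away from the leader, and several limitation theorems identify classes of controllers for which this must happen [1], [2]. Serial consensus, introduced by Hansson and Tegling [3], has the closed loop
$$\prod_{k=1}^n (sI+p_kL)\,X(s)=U_{\rm ref}(s),$$
where $L$ is a graph Laplacian. For $n=2$ and distinct positive gains, its peak response to initial errors is bounded independently of the graph [4]. The design has since been extended to nonlinear and time-varying factors [5].

Our starting point is [6], where the peak bound is proved for every order. The bound is the optimally scaled condition number of a matrix that diagonalizes a companion matrix. The third-order case gives a PI controller, and higher orders allow more integrators. This leads to a question that the usual distinction between bounded and unbounded transients does not address: *what does each integrator cost, and is that cost due to the serial design or to the string itself?*

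We show that it is due to the string. Theorem 1 shows that the bound of [6] is the exact worst case, and Theorem 2 finds the gains that minimize it. The main result, Theorem 4, shows that the resulting constant $\alpha_n$ is also the infimum over all linear, diffusive look-ahead controllers. Without the diffusive restriction, a serial design with one factor of absolute feedback approaches the infimum, and the relative improvement is $O(1/n)$. Theorem 5 gives a lower bound for arbitrary inputs that is within a factor $2n-1$ of $\alpha_n$. The lower bounds hold as the number of vehicles tends to infinity, with an uncontrolled leader at rest.

Theorems 1 and 2 draw on classical work. Optimal diagonal scaling is due to Bauer [7], and the row sums of inverse Vandermonde matrices to Gautschi [8], who also studied optimal nodes and scalings [9]. The rate $e^{4G/\pi}$, with $G$ Catalan's constant, was found by Beckermann [10] for the conditioning of Hankel matrices, together with related estimates for scaled Vandermonde matrices. It also appears in Kalyabin's work on Sobolev extension [11]. Our extremal polynomial is of Bernstein's type [12]. We have not found the closed form in Theorem 2 in the literature, but we claim neither the rate nor these techniques as new.

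The main contribution is the converse for general controllers. Peak bounds such as [13] concern a single system, and [4], [6] give upper bounds for one design. We know of no earlier optimality result for size-independent peak bounds of this kind. Our proof uses duality, as in $\ell_1$-optimal control [14], and averaging over space, as for spatially invariant systems [15]. Its key step is a further average over time scales.

Section II sets up the model, and Section III contains the results. Section IV treats PI control, Section V gives examples, and Section VI concludes.

## II. Preliminaries

### A. Definitions and network model

We write $\|\cdot\|$ for the vector $\infty$-norm and its induced matrix norm, and $\mathrm i$ for the imaginary unit. Throughout, $n\ge2$ and $m=n-1$.

The agents obey $x^{(n)}=u$. As in [6], the error state is $\xi=(\xi_0,\dots,\xi_m)$ with $\xi_i=L^{m-i}x^{(i)}$. For every input,
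$$\dot\xi_i=L\xi_{i+1}\quad(0\le i<m),\qquad \dot\xi_m=u. \tag{1}$$

The *string* is the directed path with leader $0$ and followers $1,\dots,N$. The leader rests at the origin and is not controlled. On the followers, $L$ acts as the invertible matrix $D$ given by
$$(Dx)_l=x_l-x_{l-1},\qquad x_0=0.$$
Hence every $\xi(0)\in\mathbb R^{nN}$ is a possible initial state.

### B. Serial consensus

Let $0<p_1<\dots<p_n$ and $\prod_k(s+p_k)=s^n+\sum_{j\le m}a_js^j$. Serial consensus is the law $u=-L\sum_{j\le m}a_j\xi_j$. Define the Lagrange polynomials and their weighted sums
$$E_k(p)=\prod_{j\ne k}\frac{p-p_j}{p_k-p_j},\qquad \Lambda_i=\sum_k p_k^i\,|E_k(-1)|.$$

The companion matrix is diagonalized by $S_{ik}=(-p_k)^i$. Row $k$ of $S^{-1}$ lists the coefficients of $E_k(-s)$. These all have the sign $(-1)^{k-1}$, so their absolute sum is $|E_k(-1)|$. The closed-loop solution is
$$\xi_i(t)=\sum_k(-p_k)^i e^{-p_kLt}\sum_j (S^{-1})_{kj}\,\xi_j(0). \tag{2}$$

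Since $\Lambda_i$ is convex in $i$, the optimally scaled bound of [6, Theorem 1 and Lemma 2] equals
$$\kappa:=\max_{0\le i\le m}\Lambda_i=\max(\Lambda_0,\Lambda_m).$$

### C. Scalable performance

A *controller* assigns a locally integrable input to each $N$ and each initial state of the string. Any well-posed feedback law with internal states initialized at zero is a controller in this sense. Its *peak gain* is
$$\Gamma=\liminf_{N\to\infty}\Gamma_N,\qquad \Gamma_N=\sup_{\xi(0)\neq0}\ \sup_{t\ge0}\frac{\|\xi(t)\|}{\|\xi(0)\|}.$$
Every size-independent performance constant is at least $\Gamma$.

**Definition 1.** A controller is

- *linear* if $u$ depends linearly on $\xi(0)$;
- *look-ahead* if $u_l$ depends only on the initial states of followers $1,\dots,l$;
- *diffusive* if $u=Dv$, where $\|v(t)\|\le C\|\xi(0)\|$ with $C$ independent of $N$ and $t$.

Under diffusive control, each vehicle applies the difference between its own bounded signal and that of its predecessor. Serial consensus has all three properties. The definition does not restrict memory, look-ahead range, time variation, heterogeneity or tuning to $N$.

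## III. Main Results

### A. The best serial design

We first show that the condition-number bound loses nothing.

**Theorem 1.** *Serial consensus with distinct positive gains satisfies $\|\xi(t)\|\le\kappa\|\xi(0)\|$ on every graph. On the string, $\Gamma_N\to\kappa$.*

*Proof.* The upper bound, due to [6], follows from (2) and $\|e^{-p_kLt}\|\le1$.

For the lower bound, take a continuous $\chi$ with $|\chi|\le1$ and $\chi(p_k)=(-1)^{k-1}$. Put $t=N/(2p_n)$ and $g_l=\chi((N-l)/t)$, and let $\xi_j(0)=g$ for all $j$. If $X$ is Poisson with mean $p_kt$, then
$$(e^{-p_kDt}g)_N=\mathbb E\big[\chi(X/t)\mathbf 1_{X<N}\big]\to\chi(p_k)\qquad(N\to\infty).$$
By (2), the last entry of $\xi_i(t)$ tends to $(-1)^i\Lambda_i$. ∎

For $0\le\varepsilon<1$, let $H_\varepsilon$ be the unique Hurwitz polynomial of degree $m$ with positive coefficients such that
$$|H_\varepsilon(\mathrm iy)|^2=(1+\varepsilon y^2)^m+(\varepsilon+y^2)^m.$$
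Its phase $\varphi_\varepsilon(y)=\arg H_\varepsilon(\mathrm iy)$ increases strictly from $0$ to $m\pi/2$ on $[0,\infty]$. The polynomial $B=H_0$ is the Butterworth polynomial. Its zeros are $-e^{\mathrm i\psi_k}$, where $\psi_k=(2k-1-m)\pi/(2m)$ for $k=1,\dots,m$.

**Theorem 2.** *For $0<\varepsilon<1$, the minimum of $\kappa$ over distinct gains in $[\varepsilon,1/\varepsilon]$ is*
$$\frac{H_\varepsilon(1)^2+H_\varepsilon(-1)^2}{4(1-\varepsilon)^m}. \tag{3}$$
*It is attained only at*
$$p_k=\frac{\varepsilon+y_k^2}{1+\varepsilon y_k^2},\qquad \varphi_\varepsilon(y_k)=(k-1)\frac\pi2, \tag{4}$$
*where $y_n=\infty$ gives $p_n=1/\varepsilon$. The infimum over all distinct positive gains is*
$$\alpha_n=\frac{B(1)^2+B(-1)^2}{4}=\frac14\,e^{4Gm/\pi}\big(1+O(1/m)\big).$$

*Proof.* Write $H=H_\varepsilon$, and define a polynomial $Q$ of degree $m$ by $Q(-s^2)=\frac14(H(s)^2+H(-s)^2)$. Put
$$T_\varepsilon(p)=\left(\frac{1-\varepsilon p}{1-\varepsilon^2}\right)^m Q\!\left(\frac{p-\varepsilon}{1-\varepsilon p}\right).$$
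This is a polynomial of degree at most $m$, and $T_\varepsilon(-1)$ equals (3).

The substitution $p=(\varepsilon+y^2)/(1+\varepsilon y^2)$ maps $[0,\infty]$ increasingly onto $[\varepsilon,1/\varepsilon]$. It gives
$$T_\varepsilon(p)=\frac{Q(y^2)}{(1+\varepsilon y^2)^m}=\frac{1+p^m}{2}\cos 2\varphi_\varepsilon(y). \tag{5}$$
For any gains in this interval, Lagrange interpolation yields
$$T_\varepsilon(-1)=\sum_kT_\varepsilon(p_k)E_k(-1)\le\frac{\Lambda_0+\Lambda_m}{2}\le\kappa.$$
The first inequality is an equality exactly when $\cos2\varphi_\varepsilon=(-1)^{k-1}$ at the $k$th gain for every $k$. This holds only for (4).

The polynomial $s^mH(1/s)$ has the properties that define $H$, so it equals $H$. Therefore $\varphi_\varepsilon(1/y)=m\pi/2-\varphi_\varepsilon(y)$, and the set (4) is invariant under $p\mapsto1/p$. Inverting all gains exchanges $\Lambda_0$ and $\Lambda_m$. Thus the second inequality is also an equality at (4).

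Letting $\varepsilon\to0$ gives the infimum. Finally, $|B(1)B(-1)|\le2$, and the midpoint rule gives
$$\log B(1)=\sum_{k=1}^m\log\big(2\cos\tfrac{\psi_k}{2}\big)=\frac m\pi\int_{-\pi/2}^{\pi/2}\log\big(2\cos\tfrac\psi2\big)\,d\psi+O(1/m).$$
The integral equals $2G$. ∎

Below we write $T=T_0$ and $\varphi=\varphi_0$. Equation (5) also holds for $\varepsilon=0$, and $T(-1)=\alpha_n$.

### B. Limits for general controllers

The proof of Theorem 2 uses interpolation at the gains, and a general controller has no gains to interpolate at. The next lemma recovers an interpolation identity from the kinematics (1) alone. The role of a gain is played by $l/t$, the speed at which an error travels down the string. We use the average over time scales
$$\langle F\rangle=\frac1{\log N}\int_1^N F(t)\,\frac{dt}{t}.$$

**Lemma 3.** *Let $0<\theta<1$, $w(p)=\theta+(1-\theta)p^m$, $P(p)=\sum_{k=0}^mP_kp^k$ and $h=P/w$. Let $N\ge2$, and let $\eta_0,\dots,\eta_m:[0,N]\to\mathbb R^N$ be continuous, with $\eta_i$ continuously differentiable for $i<m$. Suppose that*
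$$\eta_i(0)=c_i\mathbf 1,\qquad \|\eta_i(t)\|\le b,\qquad \|\dot\eta_i-D\eta_{i+1}\|\le b/N\quad(i<m).$$
*For a rational function $f$ without poles on $[0,\infty]$, put*
$$J_i(f,t)=c_if(\infty)+\sum_{l=1}^N\Big[f\big(\tfrac{l-1}t\big)-f\big(\tfrac lt\big)\Big]\eta_{i,l}(t).$$
*Then*
$$\theta\langle J_0(h)\rangle+(1-\theta)(-1)^m\langle J_m(h)\rangle=\sum_{k=0}^m(-1)^kP_kc_k+O\!\left(\frac b{\log N}\right), \tag{6}$$
*where the implied constant depends only on $n$, $\theta$ and $P$.*

*Proof.* Fix $i,k<m$, and let $g=p^k/w$ and $f=pg$. Then $g=O(1/(1+p))$, $f(0)=0$ and $f(p)-f(\infty)=O(1/p)$. Moreover, $g'$, $g''$ and $f''$ are integrable on $[0,\infty)$.

For $1\le t\le N$, define
$$F(t)=\frac1t\sum_{l=1}^N g(l/t)\big(\eta_{i,l}(t)-c_i\big).$$
Since $f'=g+pg'$,
$$tF'(t)=-\frac1t\sum_l f'(l/t)\big(\eta_{i,l}(t)-c_i\big)+\sum_l g(l/t)\,\dot\eta_{i,l}(t). \tag{7}$$

In the first sum, replace $f'(l/t)/t$ by $f(l/t)-f((l-1)/t)$. The total error is at most $2bt^{-1}\int|f''|$. The terms containing $c_i$ telescope to $c_if(N/t)$. Hence the first term of (7) is $J_i(f,t)+O(b/t+bt/N)$.

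For the second sum, summation by parts gives, for every $\tau\in[0,N]$,
$$\sum_l g(l/t)\,\dot\eta_{i,l}(\tau)=\sum_l\Big[g\big(\tfrac lt\big)-g\big(\tfrac{l+1}t\big)\Big]\eta_{i+1,l}(\tau)+O\big(b\sqrt{t/N}\big). \tag{8}$$
Here the boundary term is $O(bt/N)$. The defect $\dot\eta_i-D\eta_{i+1}$ contributes at most $\frac bN\sum_l|g(l/t)|=O(b\sqrt{t/N})$.

We use (8) twice. First, its right-hand side is $O(b)$, so integrating over $0\le\tau\le t$ shows that $F(t)=O(b)$. Second, take $\tau=t$ and shift the arguments of $g$ by $1/t$, which costs at most $2bt^{-1}\int|g''|$. Together with (7), this gives
$$tF'(t)=J_i(pg,t)+J_{i+1}(g,t)+O\big(b/t+b\sqrt{t/N}\big).$$
Now $\langle tF'\rangle=(F(N)-F(1))/\log N$, and both error terms average to $O(b/\log N)$. Therefore
$$\langle J_i(pg)\rangle+\langle J_{i+1}(g)\rangle=O(b/\log N).$$

Define $M_{ik}=(-1)^i\langle J_i(p^k/w)\rangle$ for $0\le i,k\le m$. We have shown that $M_{i,k+1}=M_{i+1,k}+O(b/\log N)$, so $M$ is a Hankel matrix up to this error. In particular it is symmetric up to this error, and
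$$\theta M_{0k}+(1-\theta)M_{mk}=\theta M_{k0}+(1-\theta)M_{km}+O(b/\log N).$$
By the definition of $w$, the main term on the right is $(-1)^k\langle J_k(1)\rangle=(-1)^kc_k$. Multiplying by $P_k$ and summing over $k$ proves (6). ∎

We can now compare serial consensus with other linear controllers.

**Theorem 4.** *The following hold on the string.*

*(a) Every linear, diffusive look-ahead controller has $\Gamma\ge\alpha_n$. Hence the infimum over this class is $\alpha_n$, and serial consensus approaches it.*

*(b) The bound $\Gamma\ge\alpha_n$ also holds for every static relative law $u=\sum_{j\le m}V_j(L)x^{(j)}$, where the $V_j$ are real polynomials, independent of $N$, with $V_j(0)=0$.*

*(c) Let $\beta_n$ be the infimum of $\Gamma$ over all linear look-ahead controllers. Then*
$$\Big(1-\frac{\pi^4}{32(n-1)}\Big)\alpha_n\le\beta_n\le\alpha_n.$$
*For $n\ge3$, the infimum $\beta_n$ is approached by closed loops $(s+\omega)\prod_{k=1}^{n-1}(sI+p_kL)$ with $\omega,p_k>0$.*

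*Proof.* The central step is the following claim.

**Claim.** *Let $P$ be a real polynomial of degree at most $m$, with $|P|\le w$ on $[0,\infty)$ for some $\theta\in(0,1)$. Then a linear look-ahead controller has $\Gamma\ge|P(-1)|$ if it is diffusive or if $\deg P<m$.*

We may assume that $\Gamma<\infty$, and pass to a subsequence on which $\Gamma_N\to\Gamma$. Write $\xi_i(t)=\sum_j\Phi_{ij}(t)\xi_j(0)$. The matrices $\Phi_{ij}$ are lower triangular, $\Phi_{ij}(0)=\delta_{ij}I$, and $\dot\Phi_{ij}=D\Phi_{i+1,j}$ for $i<m$. Average them along their diagonals:
$$\phi_{ij}(r,t)=\frac1N\sum_{l=r+1}^N[\Phi_{ij}(t)]_{l,l-r},\qquad 0\le r<N.$$
Every absolute row sum of the block matrix $\Phi$ is at most $\Gamma_N$, so
$$\sum_j\sum_r|\phi_{ij}(r,t)|\le\Gamma_N. \tag{9}$$
For $i<m$ and $r\ge1$,
$$\dot\phi_{ij}(r)=\phi_{i+1,j}(r)-\phi_{i+1,j}(r-1)+\tfrac1N[\Phi_{i+1,j}]_{N,N-r+1}.$$
For $r=0$, triangularity gives $\dot\phi_{ij}(0)=\phi_{i+1,j}(0)$.

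Fix $j$ and put $\eta_{i,l}=\sum_{r<l}\phi_{ij}(r)$. Summing the last identities over $r<l$ shows that Lemma 3 applies with $c_i=\delta_{ij}$ and $b=\Gamma_N$. Summation by parts gives
$$J_i(h,t)=\sum_r h(r/t)\,\phi_{ij}(r,t)+\big[c_ih(\infty)-h(N/t)\,\eta_{i,N}(t)\big].$$

We check that the bracket is $O(t/N)$. If $\deg P<m$, this holds because $h(\infty)=0$ and $h(N/t)=O(t/N)$.

If instead the controller is diffusive, note that $\eta_{i,N}=\frac1N\mathbf 1^\top\Phi_{ij}\mathbf 1$ is the mean of $\xi_i$ along one trajectory with $\|\xi(0)\|=1$. For every $i$, including $i=m$, we have $\dot\xi_i=Dv$ for a bounded $v$. Since $\mathbf 1^\top Dv=v_N$, it follows that $\eta_{i,N}(t)=c_i+O(t/N)$. The bracket is again $O(t/N)$.

Since $|h|\le1$, identity (6) now gives
$$|P_j|\le\theta\Big\langle\sum_r|\phi_{0j}|\Big\rangle+(1-\theta)\Big\langle\sum_r|\phi_{mj}|\Big\rangle+O(1/\log N).$$
Summing over $j$ and using (9), we obtain
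$$|P(-1)|\le\sum_j|P_j|\le\Gamma_N+O(1/\log N).$$
This proves the claim.

*Part (a).* Take $P=T$ and $\theta=\frac12$. By (5) we have $|T|\le w$, and $T(-1)=\alpha_n$. Theorems 1 and 2 show that serial consensus approaches the bound.

*Inequalities in (c).* The upper bound follows from (a). The lower bound is trivial for $m=1$, so let $m\ge2$. We modify $T$ to have degree less than $m$.

By (5), all $m$ zeros of $T$ are positive. The smallest is $\delta<1$, where $\varphi(\sqrt\delta)=\pi/4$. By symmetry, $1/\delta$ is also a zero. Put
$$P(p)=\left(\frac{1+\delta p}{1+\delta}\right)^mT\!\left(\frac p{1+\delta p}\right).$$
The coefficient of $p^m$ is a multiple of $T(1/\delta)=0$, so $\deg P<m$. For $p\ge0$, equation (5) and the triangle inequality in $\ell_m$ give
$$|P(p)|\le\frac{(1+\delta p)^m+p^m}{2(1+\delta)^m}\le\frac{1+p^m}2.$$
Since $T(-x)$ is positive and increasing for $x\ge0$,
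$$P(-1)\ge\left(\frac{1-\delta}{1+\delta}\right)^m\alpha_n.$$

It remains to bound $\delta$. Pairing $\psi_k$ with $-\psi_k$ and using convexity of $1/x$, we get
$$\varphi'(y)=\sum_k\frac{\cos\psi_k}{1+2y\sin\psi_k+y^2}\ge\frac{\sum_k\cos\psi_k}{1+y^2}=\frac{1}{(1+y^2)\sin\frac\pi{2m}}\ge\frac{2m}{\pi(1+y^2)}.$$
Thus $2\arctan\sqrt\delta\le\pi^2/(4m)$, and
$$\frac{1-\delta}{1+\delta}=\cos\big(2\arctan\sqrt\delta\big)\ge1-\frac{\pi^4}{32m^2}.$$
Bernoulli's inequality and the claim give the lower bound.

Part (b) and the last assertion of (c) are proved in the Appendix. ∎

The averaging along diagonals requires linearity and look-ahead, but Lemma 3 does not. Applying the lemma directly to a trajectory gives a bound for all controllers.

**Theorem 5.** *Start the string from $\xi_i(0)=\mathbf 1$ for all $i$. Every locally integrable input satisfies*
$$\max_{0\le t\le N}\|\xi(t)\|\ge\frac{\alpha_n}{2n-1+C_n/\log N}\qquad(N\ge2),$$
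*where $C_n$ depends only on $n$. In particular, every controller has $\Gamma\ge\alpha_n/(2n-1)$.*

*Proof.* Let $b\ge1$ be the maximum. Apply Lemma 3 with $\eta=\xi$, $c_i=1$, $\theta=\frac12$ and $P=T$. The main term on the right of (6) is $T(-1)=\alpha_n$.

The function $h(p)=\cos2\varphi(\sqrt p)$ has total variation $2m$, so $|J_i(h,t)|\le1+2mb\le(2n-1)b$. Hence $\alpha_n\le(2n-1)b+O(b/\log N)$. ∎

Write $\Gamma_n^{\rm opt}$ for the infimum of $\Gamma$ over all controllers. Theorems 1, 2 and 5 show that
$$\lim_{n\to\infty}\big(\Gamma_n^{\rm opt}\big)^{1/n}=e^{4G/\pi}=3.2099\ldots$$

## IV. Case Study: The Cost of Integral Action

Consider double integrators with desired positions $d$ and the local integrator $\dot z=L^2(x-d)$ of [6]. The state $\xi=(z,\,L(x-d),\,\dot x)$ obeys (1) with $n=3$. Without the integrator, the state $(L(x-d),\dot x)$ obeys (1) with $n=2$.

The spectral factors are
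$$H_\varepsilon(s)=\sqrt{1+\varepsilon}\,(1+s)\qquad(n=2),$$
$$H_\varepsilon(s)=\sqrt{1+\varepsilon^2}\,(1+s^2)+\sqrt2\,(1+\varepsilon)s\qquad(n=3).$$
By Theorem 2, the optimal gains in $[\varepsilon,1/\varepsilon]$ are $(\varepsilon,1/\varepsilon)$ and $(\varepsilon,1,1/\varepsilon)$. Their peak gains are, respectively,
$$\frac{1+\varepsilon}{1-\varepsilon}\qquad\text{and}\qquad1+2\left(\frac{1+\varepsilon}{1-\varepsilon}\right)^2.$$

The gains $(1/3,1,3)$ simulated in [6] are therefore the unique optimum in their range. Their exact peak gain is $9$, compared with $2$ for the second-order gains $(1/3,3)$. As $\varepsilon\to0$, the two values tend to $3$ and $1$. By Theorem 4(a), no linear, diffusive look-ahead controller for this integrator structure goes below $3$.

Absolute velocity measurements lower the infimum to exactly $\beta_3=2$. For the lower bound, take $\theta=\frac23$ and $P(p)=\frac23-\frac43p$. Then
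$$w+P=\tfrac13(p-2)^2,\qquad w-P=\tfrac13p(p+4),\qquad P(-1)=2,$$
so the claim gives $\Gamma\ge2$. For the upper bound, the two gains $(0,2)$ have $\Lambda_0=\Lambda_2=2$. By (10) in the Appendix, the closed loop $(s+\omega)(sI+p_1L)(sI+2L)$ approaches this value as $\omega\to\infty$ and then $p_1\to0$.

## V. Numerical Examples

**Example 1.** The table lists $\alpha_n$ and the limits of the optimal gains (4) as $\varepsilon\to0$.

| $n$ | $\alpha_n$ | Limiting gains |
|---|---|---|
| 2 | $1$ | $0,\ \infty$ |
| 3 | $3$ | $0,\ 1,\ \infty$ |
| 4 | $9$ | $0,\ 1/2,\ 2,\ \infty$ |
| 5 | $17+8\sqrt2\approx28.3$ | $0,\ 0.324,\ 1,\ 3.09,\ \infty$ |
| 6 | $45+20\sqrt5\approx89.7$ | $0,\ 0.221,\ 0.716,\ 1.40,\ 4.52,\ \infty$ |

**Example 2.** The limiting gains cannot be implemented, so a design should fix $\varepsilon>0$. For $n=4$ and $\varepsilon=1/3$, the polynomial $H_\varepsilon$ is proportional to $(1+s)(\sqrt7+4s+\sqrt7s^2)$. The optimal gains are
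$$\tfrac13,\qquad \sqrt7-2,\qquad \tfrac{\sqrt7+2}{3},\qquad 3,$$
and their peak gain is $22+8\sqrt7\approx43.2$. Direct evaluation agrees: $\Lambda_0\approx16.57+20.47+5.51+0.61$.

## VI. Discussion and Future Directions

For the peak criterion of [6], serial consensus approaches the best constant available to linear, diffusive look-ahead control on a long string. The same design guarantees that constant on every graph. Each further integrator asymptotically multiplies the constant by about $3.21$, and no controller has a smaller exponential rate.

The constants refer to the unweighted norm of $\xi$, and other weightings generally give other values. The lower bounds have errors of order $1/\log N$ with constants that depend on $n$, so they do not settle the behavior of short platoons.

Two questions remain. For nonlinear or bidirectional controllers, we have located the optimum only between $\alpha_n/(2n-1)$ and $\alpha_n$. It would also be useful to know the optimum for general controllers with bounded actuation, since approaching $\alpha_n$ with the gains (4) makes the largest gain unbounded.

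## Appendix

### A. Proof of Theorem 4(b)

Assume $\Gamma<\infty$. We show that $\lambda^{n-j}$ divides $V_j(\lambda)$ for every $j$. Then $u=L\sum_j\tilde V_j(L)\xi_j$ for polynomials $\tilde V_j$, so the law is diffusive and (a) applies.

The trajectories for finite $N$ are truncations of trajectories on the infinite string. Hence $\Gamma_N$ increases to $\Gamma$, and this bound also holds on the infinite string.

Give follower $1$ arbitrary initial derivatives, and start all other followers from zero. The generating function $X(t,z)=\sum_lx_l(t)z^l$ solves
$$X^{(n)}=\sum_jV_j(1-z)X^{(j)}.$$
Since $\xi_0=D^mx$ is uniformly bounded, $(1-z)^mX(t,z)$ is bounded in $t$ whenever $|z|<1$. Consequently, for $0<|1-\lambda|<1$, the polynomial
$$s^n-\sum_jV_j(\lambda)s^j$$
has no root with positive real part.

Let $\nu=\min_j\operatorname{ord}(V_j)/(n-j)>0$, where ord is the order of vanishing at $0$. Suppose that $\nu<1$, and let $q\ge2$ be the denominator of $\nu$ in lowest terms. Substitute $s=c\lambda^\nu$, divide by $\lambda^{n\nu}$, and let $\lambda\to0$. The limit is a monic polynomial in $c$ with at least one lower-order term. It contains only powers $c^j$ for which $q$ divides $n-j$.

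Its nonzero roots therefore form a nonempty set that is invariant under rotation by $2\pi/q$. One of them has $\operatorname{Re}c\ge0$. Choose $|\psi|<\pi/2$ with $\operatorname{Re}(ce^{\mathrm i\nu\psi})>0$. By continuity of roots, every small $\lambda$ with argument $\psi$ gives a root $s$ with positive real part. This is a contradiction, so $\nu\ge1$. ∎

### B. Proof of the last assertion of Theorem 4(c)

Let $m\ge2$. In this subsection there are $m$ gains $0\le p_1<\dots<p_m$. The quantities $E_k$, $S$, $a_j$ and $\Lambda_0,\dots,\Lambda_m$ are formed from these gains.

*Upper bound.* Put $\sigma=\xi_m+\sum_{j<m}a_j\xi_j$, and use the linear look-ahead law
$$u=-\omega\sigma-D\sum_{j<m}a_j\xi_{j+1}.$$
Then $\dot\sigma=-\omega\sigma$, which is the stated closed loop. Let $\|\xi(0)\|\le1$, and define
$$\bar\xi_i(t)=\sum_{k=1}^m(-p_k)^ie^{-p_kDt}\sum_{j<m}(S^{-1})_{kj}\,\xi_j(0),\qquad 0\le i\le m.$$
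Then $\|\bar\xi_i\|\le\Lambda_i\le\max(\Lambda_0,\Lambda_m)$ and $\bar\xi_m=-\sum_{j<m}a_j\bar\xi_j$.

The states $\xi_0,\dots,\xi_{m-1}$ obey serial consensus of order $m$ with the forcing $D\sigma$, and $\int_0^\infty\|D\sigma\|\,dt=O(1/\omega)$. Hence $\xi_i=\bar\xi_i+O(1/\omega)$ for $i<m$, uniformly in $N$ and $t$. It follows that
$$\xi_m(t)=\bar\xi_m(t)+e^{-\omega t}\big(\xi_m(0)-\bar\xi_m(0)\big)+O(1/\omega).$$
Since $\|D\|\le2$, the function $\bar\xi_m$ is Lipschitz uniformly in $N$. As $te^{-\omega t}\le1/\omega$, we obtain
$$\xi_m(t)=(1-e^{-\omega t})\bar\xi_m(t)+e^{-\omega t}\xi_m(0)+O(1/\omega).$$
Because $\Lambda_0\ge1$, this proves
$$\Gamma\le\max(\Lambda_0,\Lambda_m)+O(1/\omega). \tag{10}$$

*Matching lower bound.* The polynomials $R$ of degree less than $m$ with $|R|\le1+p^m$ on $[0,1]$ form a bounded set. Hence there is $\rho\ge1$ such that all of them satisfy the same inequality on $[\rho,\infty)$.

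Apply Chebyshev's alternation theorem [12] on $[0,\rho]$ to the best approximation of $p^{m-1}$ by polynomials of lower degree, with weight $1/(1+p^m)$. After normalization, it gives a polynomial $R$ of degree $m-1$ and points $0\le q_1<\dots<q_m$ such that
$$|R(p)|\le1+p^m\quad(p\ge0),\qquad R(q_k)=(-1)^{k-1}(1+q_k^m).$$

Take $p_k=cq_k$ with $c>0$. As $c\to0$, we have $\Lambda_0\to\infty$ and $\Lambda_m\to0$. As $c\to\infty$, the quantity $\Lambda_0$ stays bounded while $\Lambda_m\ge cq_m$. We can therefore choose $c$ so that $\Lambda_0=\Lambda_m$.

Set $\theta=c^m/(1+c^m)$ and $P(p)=\theta R(p/c)$. Then $|P|\le w$ and $P(p_k)=(-1)^{k-1}w(p_k)$. Lagrange interpolation gives
$$P(-1)=\theta\Lambda_0+(1-\theta)\Lambda_m=\Lambda_0.$$
The claim in the proof of Theorem 4 yields $\beta_n\ge\Lambda_0$, and (10) yields $\beta_n\le\Lambda_0$. If $p_1=0$, continuity of the $\Lambda_i$ allows us to approach the same value with positive gains. ∎

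## References

[1] P. Seiler, A. Pant and K. Hedrick, "Disturbance propagation in vehicle strings," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[2] R. H. Middleton and J. H. Braslavsky, "String instability in classes of linear time invariant formation control with limited communication range," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[3] J. Hansson and E. Tegling, "A closed-loop design for scalable high-order consensus," in *Proc. IEEE Conf. Decision and Control*, 2023.

[4] J. Hansson and E. Tegling, "Closed-loop design for scalable performance of vehicular formations," arXiv preprint, 2024.

[5] J. Hansson and E. Tegling, "Compositional design for time-varying and nonlinear coordination," arXiv:2504.07226, 2025.

[6] J. Hansson and E. Tegling, "Performance bounds for multi-vehicle networks with local integrators," arXiv:2410.14525, 2024.

[7] F. L. Bauer, "Optimally scaled matrices," *Numer. Math.*, vol. 5, 1963.

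[8] W. Gautschi, "On inverses of Vandermonde and confluent Vandermonde matrices," *Numer. Math.*, vol. 4, 1962.

[9] W. Gautschi, "Optimally scaled and optimally conditioned Vandermonde and Vandermonde-like matrices," *BIT*, vol. 51, 2011.

[10] B. Beckermann, "The condition number of real Vandermonde, Krylov and positive definite Hankel matrices," *Numer. Math.*, vol. 85, 2000.

[11] G. A. Kalyabin, "The best extension operators for Sobolev spaces on the half-line," *Funct. Anal. Appl.*, vol. 36, 2002.

[12] N. I. Achieser, *Theory of Approximation*. Ungar, 1956.

[13] B. T. Polyak and G. Smirnov, "Large deviations for non-zero initial conditions in linear systems," *Automatica*, vol. 74, 2016.

[14] M. A. Dahleh and I. J. Diaz-Bobillo, *Control of Uncertain Systems: A Linear Programming Approach*. Prentice Hall, 1995.

[15] B. Bamieh, F. Paganini and M. A. Dahleh, "Distributed control of spatially invariant systems," *IEEE Trans. Autom. Control*, vol. 47, 2002.
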